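# Convergence of monotone schemes across polyhedral gradient discontinuities, and diffusive limits of stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Barles and Souganidis for monotone schemes requires a comparison principle for the limit equation. We remove this requirement for second-order equations whose discontinuities in the gradient lie on hyperplanes and are resolved by the scheme at a single small scale. The coefficients may vary, under the usual structure conditions. Either the boundary values are attained, or the problem is periodic and the hyperplanes are rational and pass through the origin. We also prove a central limit theorem for finite zero-sum stochastic games with payoffs in $\mathbb R^N$ that are fair and have a recurrent state, for terminal functions vanishing at infinity. It holds for every $N$ under perfect information, and for $N\le2$ when moves are simultaneous. The limit can be nonlocal.

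## 0. Introduction

This paper is about monotone approximation schemes whose limit equation has no comparison principle. Barles and Souganidis [2] proved that monotonicity, stability and consistency imply convergence when such a principle holds, and they singled it out as the one restrictive hypothesis of their method. It can fail for very simple schemes. If a min–max of difference operators contains large first-order terms that cancel only after the min–max is taken, the limit equation is in general discontinuous in the gradient, and it may have many solutions. We show that the scheme converges nevertheless, when the discontinuities lie on hyperplanes and are resolved at one small scale. We still use the relaxed limits of Barles and Perthame [1], but we compare two *sequences* of approximate solutions, with unrelated mesh sizes.

Comparison principles for equations with gradient discontinuities were proved by Ohnuma and Sato [15], Gurtin, Soner and Souganidis [10], Ishii [11], and Morfe and Souganidis [14]. They require the upper and lower envelopes of the operator to agree on Hessians tangent to the discontinuities. Chatterjee and Souganidis [6] combined such results with [2] to find the scaling limits of several nonsmooth growth models. This is the work closest to ours; see also [18] for tug-of-war and [17] for the central limit theorem with one player. We make no compatibility assumption. Our analysis of flat pieces borrows the shifting argument of Giga and Giga [8], and the use of strata and of a resolvent problem by Giga and Požár [9], from the theory of crystalline flows. Here there is no variational structure to determine the speed of a flat piece.

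To show what can be obtained, we describe the application to games. Consider a zero-sum game with finitely many states and actions, which moves a point of $\mathbb R^N$. In state $i$ the players choose actions $\alpha$ and $\beta$. The next state $i'$ and a displacement $\xi$ are then drawn from a finitely supported law depending on $(i,\alpha,\beta)$. With displacements scaled by $\varepsilon$, the dynamic programming operator is

$$[S(\varepsilon)u]_i(x)=\operatorname{val}_{\alpha,\beta}\,E\,u_{i'}(x+\varepsilon\xi).\tag{0.1}$$

In each state, val is $\min\max$, or $\max\min$, or the value in mixed strategies (simultaneous moves). The game has *perfect information* if the last case does not occur. We assume recurrence:

$$\begin{gathered}\text{there are a state }0\text{ and }k,c>0\text{ such that, from every state and under all strategies,}\\ \text{the state }0\text{ is visited within }k\text{ steps with probability at least }c.\end{gathered}\tag{0.2}$$

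We also assume fairness:

$$\text{for each }p\in\mathbb R^N\text{ there are numbers }\chi_i(p)\text{ such that }S(1)\text{ fixes }(p\cdot x+\chi_i(p))_i.\tag{0.3}$$

Let $u_0\in C_0(\mathbb R^N)$, the space of continuous functions vanishing at infinity. We use $u_0$ as terminal payoff in every state and set

$$u^\varepsilon(x,t)=\big[S(\varepsilon)^{\lceil t/\varepsilon^2\rceil}u_0\big]_0(x).$$

**Theorem.** *Assume* (0.2) *and* (0.3). *Assume also that the game has perfect information or that* $N\le2$. *Then, for every* $u_0\in C_0(\mathbb R^N)$ *and* $T>0$, *the functions* $u^\varepsilon$ *converge uniformly on* $\mathbb R^N\times[0,T]$ *to a continuous function as* $\varepsilon\to0$.

We do not know whether this remains true for simultaneous moves when $N\ge3$, or without (0.2). Two examples indicate its range.

**Example 1.** A game with one state, simultaneous moves and $E\xi_{\alpha\beta}=-E\xi_{\beta\alpha}$ is fair, because an antisymmetric matrix game has value zero. The covariances are arbitrary, and the operator (0.1) is in general only semialgebraic. A min–max scheme on a periodic mesh is a game with perfect information whose states are the nodes of one cell. It can satisfy (0.2) and (0.3) without being consistent at any node.

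**Example 2.** In the plane, put

$$\Delta_2u=u(x+\varepsilon e_2)+u(x-\varepsilon e_2)-2u(x),\qquad \nabla_1u=u(x)-\min_{k=0,\pm1}u(x+k\varepsilon e_1),$$

and let

$$S(\varepsilon)u=u+\tfrac18\Delta_2u+\tfrac18(\Delta_2u-\nabla_1u)_+.\tag{0.4}$$

This is a fair game with one state and perfect information. Wherever $u_{x_1}\neq0$ it is consistent with $u_t=\frac18u_{x_2x_2}$. We shall see that its limit does not solve this equation, and that the limit is affected by a fixed amount by changes in the data arbitrarily far away.

Section 1 introduces the equations and proves the comparison theorem for sequences. Section 2 contains the general convergence theorem. Section 3 contains the proof of the theorem above and further applications.

## 1. Approximate solutions of equations with discontinuities in the gradient

Let $\Omega\subset\mathbb R^N$ be open, and let $\ell_j(p)=b_j\cdot p+c_j$ be finitely or countably many affine functions. Write $\ell=(\ell_j)_j$, and let $Q$ be the closure of $\{\ell(p)/\varepsilon:p\in\mathbb R^N,\ \varepsilon>0\}$ in the compact product of copies of $[-\infty,\infty]$. We consider the operators

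$$F_\varepsilon(M,p,r,x)=G\big(\ell(p)/\varepsilon,\,M,\,p,\,r,\,x\big),\tag{1.1}$$

where $G:Q\times S^N\times\mathbb R^N\times\mathbb R\times\Omega\to\mathbb R$ is continuous and nondecreasing in $r$. As $\varepsilon\to0$, they may become discontinuous across the hyperplanes $\{\ell_j=0\}$.

We impose the structure condition of [7, (3.14)], uniformly for $\zeta\in Q$ and bounded $r$. That is, there is a modulus $\omega$ such that

$$G(\zeta,Y,a(x-y),r,y)-G(\zeta,X,a(x-y),r,x)\le\omega(a|x-y|^2+|x-y|)\tag{1.2}$$

whenever $a>0$ and

$$-3aI\le\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le3a\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.\tag{1.3}$$

**Definition 1.1.** Let $\varepsilon_n\to0$. A uniformly bounded sequence of upper semicontinuous (usc) functions $u_n$ is an *approximate subsolution of level* $c$ if the following holds along every subsequence. Let $B\subset\Omega$ be a closed ball, let $\phi_n$ be bounded in $C^\infty(B)$, and let $x_n$ be maximum points of $u_n-\phi_n$ over $B$ that converge to an interior point of $B$. Then

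$$\limsup_nF_{\varepsilon_n}\big(D^2\phi_n(x_n),D\phi_n(x_n),u_n(x_n),x_n\big)\le c.$$

Approximate supersolutions are defined with lower semicontinuous (lsc) functions, minimum points and $\liminf\ge c$.

We write $\limsup^*u_n(x)=\limsup_{n\to\infty,\,y\to x}u_n(y)$, and define $\liminf_*$ similarly. By the *periodic case* we mean that $\Omega=\mathbb R^N$, that $G$ and the unknown functions are $\mathbb Z^N$-periodic in $x$, and that $b_j\in\mathbb Q^N$ and $c_j=0$ for all $j$.

**Theorem 1.2.** *Let* $(u_n,\varepsilon_n)$ *be an approximate subsolution of level* $-\gamma<0$, *and let* $(v_n,\varepsilon_n')$ *be an approximate supersolution of level* $0$. *Put* $u=\limsup^*u_n$ *and* $v=\liminf_*v_n$. *If* $O\Subset\Omega$ *is open and* $u\le v$ *on* $\partial O$, *then* $u\le v$ *in* $O$. *In the periodic case,* $u\le v$ *everywhere.*

No relation between $\varepsilon_n$ and $\varepsilon_n'$ is assumed. The proof needs two results. The first connects different scales for first-order equations. It is a counterpart of Kohlberg's theorem on invariant half-lines [13]; see [5] for the ergodic problem with a noncoercive, nonconvex Hamiltonian in dimension two.

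**Proposition 1.3.** *Let* $J$ *be a finite set of indices, and let* $h$ *be continuous with compact support on* $\mathbb R^N\times[-\infty,\infty]^J$. *Put* $H(x,q)=h(x,(b_j\cdot q)_{j\in J})$, *and let* $W_\delta$ *be the bounded viscosity solution of*

$$\delta W=H(x,DW)\quad\text{in }\mathbb R^N.\tag{1.4}$$

*Then* $\delta W_\delta$ *converges uniformly as* $\delta\to0$.

**Proof.** The function $H$ is bounded and uniformly continuous. Hence (1.4) has a comparison principle for bounded semicontinuous functions and a continuous solution [7]. Comparison gives

$$\min_\zeta h(x,\zeta)\le\delta W_\delta(x)\le\max_\zeta h(x,\zeta).\tag{1.5}$$

We shall replace $W=W_\delta$ by a subsolution, up to a small error, whose range has measure bounded independently of $\delta$. We then rescale the gaps in that range.

*Step 1: a polytope.* Let $Z=[-1,1]^N+\sum_{j\in J}[-b_j,b_j]$, and describe it by its facets as $Z=\{z:\nu_i\cdot z\le1\text{ for all }i\}$. Call $i$ and $i'$ *compatible* if $(b_j\cdot\nu_i)(b_j\cdot\nu_{i'})\ge0$ for all $j\in J$.

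If a point $z_0+\sum t_jb_j$ of $Z$, with $z_0\in[-1,1]^N$ and $|t_j|\le1$, lies on facet $i$, then $t_j=\operatorname{sgn}(b_j\cdot\nu_i)$ whenever $b_j\cdot\nu_i\ne0$. So facets that meet are compatible. By compactness there is $\tau\in(0,1)$ such that, for every $z\in Z$, the indices with $\nu_i\cdot z\ge1-\tau$ are pairwise compatible.

Fix $\theta>0$. Choose $r$ small and $L$ large so that $|H(x,q)-H(y,q')|\le\theta$ whenever $x-y\in2rZ$ and, for each $j\in J$, one of the following holds:

- $|b_j\cdot q-b_j\cdot q'|\le r$;
- $b_j\cdot q$ and $b_j\cdot q'$ have the same sign and modulus at least $L$.

Put $\eta=\tau r/2$. Choose $K>0$ with $K\eta|b_j\cdot\nu_i|>L$ whenever $b_j\cdot\nu_i\ne0$, and let

$$k(z)=\frac K2\sum_i(\nu_i\cdot z-r+2\eta)_+^2.$$

*Step 2: a convolution with rounded constraints.* Let $\mathcal R$ be the closed set of pairs $(x,y)$ such that, for each $i$, some integer $n$ satisfies

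$$\nu_i\cdot x\le n\eta\le\nu_i\cdot y+r.$$

It contains the diagonal, and $x-y\in rZ$ on $\mathcal R$. The function

$$\widetilde W(x)=\max_{y:\,(x,y)\in\mathcal R}\{W(y)-k(x-y)\}$$

is therefore bounded and usc, and $\widetilde W\ge W$. We claim that

$$\delta\widetilde W\le H(x,D\widetilde W)+\theta\tag{1.6}$$

in the viscosity sense.

Let $q$ be a supergradient of $\widetilde W$ at $x$, and let $y$ attain the maximum. Put $I=\{i:\nu_i\cdot(x-y)>r-\eta\}$. The sections of $\mathcal R$ through $(x,y)$ are the polytopes

$$\{x':\nu_i\cdot x'\le\eta\lfloor(\nu_i\cdot y+r)/\eta\rfloor\ \ \forall i\},\qquad\{y':\nu_i\cdot y'\ge\eta\lceil\nu_i\cdot x/\eta\rceil-r\ \ \forall i\}.$$

In both, only constraints with $i\in I$ can be active at the point considered. On the first polytope $\widetilde W(x')\ge W(y)-k(x'-y)$, with equality at $x$. Hence

$$q=-Dk(x-y)-\sum_{i\in I}t_i\nu_i,\qquad t_i\ge0.$$

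On the second, $W(y')-k(x-y')-|y'-y|^2$ has a strict maximum at $y$. Replace its constraints by quadratic penalties with weights tending to infinity. This gives points $y_n\to y$ and supergradients of $W$ at $y_n$ of the form

$$q_n=-Dk(x-y)-\sum_{i\in I}t_i^n\nu_i+o(1),\qquad t_i^n\ge0.$$

Fix $j\in J$. If $b_j\cdot\nu_i=0$ for all $i\in I$, then $b_j\cdot q_n\to b_j\cdot q$. Suppose instead that $b_j\cdot\nu_i\ne0$ for some $i\in I$. All the normals occurring in $Dk(x-y)$ are compatible, and those with index in $I$ have coefficients larger than $K\eta$. So $b_j\cdot q$ and $b_j\cdot q_n$ have the same sign and modulus at least $L$ for large $n$. Consequently

$$\delta\widetilde W(x)\le\lim_n\delta W(y_n)\le\liminf_nH(y_n,q_n)\le H(x,q)+\theta,$$

which is (1.6).

*Step 3: changing $\delta$.* By (1.5), $\widetilde W$ vanishes outside a ball independent of $\delta$. As $x$ ranges over this ball, only finitely many sections $\{y:(x,y)\in\mathcal R\}$ occur. On the set of points $x$ with a given section, the oscillation of $\widetilde W$ is at most $\max_{rZ}k$. So the range of $\widetilde W$ lies in a finite union $E$ of open intervals with $|E|\le C_\theta$, where $C_\theta$ does not depend on $\delta$.

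Given $\delta'>0$, let $\Sigma$ be the piecewise linear function with $\Sigma(0)=0$, slope $1$ on $E$, and slope $\delta/\delta'$ elsewhere. Then $\Sigma\circ\widetilde W$ is usc and has the same supergradients as $\widetilde W$. Moreover $|\delta'\Sigma(t)-\delta t|\le C_\theta|\delta-\delta'|$. By (1.6) and comparison with $W_{\delta'}$,

$$\delta W_\delta\le\delta'W_{\delta'}+\theta+2C_\theta|\delta-\delta'|.$$

Since $\delta$, $\delta'$ and $\theta$ are arbitrary, the Cauchy criterion applies. □

The second result is a version of the theorem on sums [7] in which the contact sets may be flat pieces. Let $O$ be bounded and open, and let $u$ and $-v$ be bounded and usc on $\overline O$. Denote by $\mathcal K_a$ the compact set of arrays

$$(X,Y,p,p,u(x),v(y),x,y)$$

such that $(x,y)$ maximizes $u(x)-v(y)-\frac a2|x-y|^2$ over $\overline O\times\overline O$, $p=a(x-y)$, and (1.3) holds.

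**Lemma 1.4.** *Suppose that all these maximum points lie in* $O\times O$. *Given* $\ell_1,\dots,\ell_m$ *and* $\theta>0$, *there are a set* $J\subset\{1,\dots,m\}$, *points* $\hat x,\hat y$, *a bounded open set* $D$ *with* $\hat x+\overline D\subset O$ *and* $\hat y+\overline D\subset O$, *and polynomials*

$$P_1(z)=u(\hat x)+p\cdot z+\tfrac12Xz\cdot z,\qquad P_2(z)=v(\hat y)+q\cdot z+\tfrac12Yz\cdot z$$

*with the following properties, where* $V=\operatorname{span}\{b_j:j\in J\}$.

(i) $u(\hat x+\cdot)\le P_1$ *and* $v(\hat y+\cdot)\ge P_2$ *on* $\overline D$. *The respective sets* $A$ *and* $B$ *of equality lie in* $V$, *and* $0\in A\cap B\subset D$.

(ii) $X$ *and* $Y$ *vanish on* $V$. *For* $j\in J$, $\ell_j(DP_1)=\ell_j(DP_2)=0$ *on* $\overline D$. *For every other* $j\le m$, *these two functions have one and the same strict sign* $\iota_j$ *throughout* $\overline D$.

(iii) *For every* $z\in\overline D$, *the array* $(X,Y,DP_1(z),DP_2(z),P_1(z),P_2(z),\hat x+z,\hat y+z)$ *is within* $\theta$ *of* $\mathcal K_a$.

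**Proof.** *Step 1: choice of $J$.* Put $\mu=3a$, and define on $\mathbb R^N$

$$u^\mu(x)=\max_{\hat x\in\overline O}\{u(\hat x)-\tfrac\mu2|x-\hat x|^2\},\qquad v_\mu(y)=\min_{\hat y\in\overline O}\{v(\hat y)+\tfrac\mu2|y-\hat y|^2\}.$$

We maximize $\Phi=u^\mu(x)-v_\mu(y)-\varphi(x,y)$ over $\mathbb R^{2N}$, where

$$\varphi=\tfrac\mu2|x-y|^2+e\cdot(x-y)+\chi(x,y),\qquad\chi\text{ smooth},\quad|e|+\|\chi\|_{C^2}<\theta_0.$$

These functions $\Phi$ tend uniformly to $-\infty$ at infinity.

At a maximum point put $p=D_x\varphi$ and $q=-D_y\varphi$. The two convolutions are then attained at $\hat x=x+p/\mu$ and $\hat y=y-q/\mu$. When $e=0$ and $\chi=0$, the pair $(\hat x,\hat y)$ is one of the maximum points in the definition of $\mathcal K_a$, and $p=q=a(\hat x-\hat y)$. By compactness we can therefore fix $\theta_0$ so small that $\hat x,\hat y\in O$ at every maximum point, and that $(X,Y,p,q,u(\hat x),v(\hat y),\hat x,\hat y)$ is within $\theta/2$ of $\mathcal K_a$ whenever (1.3) holds with $2\theta_0I$ added on the right.

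Given $J$, write $z=z'+z''$ with $z'\in V$ and $z''\in V^\perp$. Call $(J,e,\chi)$ *admissible* if $\chi$ depends only on $(x'',y'')$ and

$$\ell_j(p)\,\ell_j(q)>0\quad\text{for all }j\le m,\ j\notin J,\text{ at every maximum point of }\Phi.$$

The triple $(\{1,\dots,m\},0,0)$ is admissible. Admissibility persists under small changes of $e$ and of $\chi(x'',y'')$. From now on, $J$ has the smallest cardinality among admissible triples.

*Step 2: flatness.* Take any admissible $(J,e,\chi)$. For small $\xi\in V$ let

$$\Psi(\xi)=\max_{x,y}\{u^\mu(x)-v_\mu(y)-\varphi(x-\xi,y)\}.$$

Up to a constant, this shift replaces $e$ by $e-\mu\xi$, so it preserves admissibility. The function $\Psi$ is Lipschitz. If it is differentiable at $\xi$, then every maximum point of the shifted problem has $p'=q'=D\Psi(\xi)$, and so $\ell_j(p)=\ell_j(q)=\ell_j(D\Psi(\xi))$ for $j\in J$. If one of these numbers were nonzero, we could remove $j$ from $J$.

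Therefore $D\Psi=\pi$ almost everywhere near $0$, where $\pi$ is the unique vector of $V$ with $\ell_j(\pi)=0$ for all $j\in J$. Thus, for some $r>0$,

$$\Psi(\xi)=\Psi(0)+\pi\cdot\xi\qquad(\xi\in V,\ |\xi|\le r).\tag{1.7}$$

In particular, every maximum point of $\Phi$ satisfies $p'=q'=\pi$ and $x'-y'=d$, where $d=(\pi-e')/\mu$.

For $s\in V$ put

$$f(s,x'')=u^\mu(s+x'')-\pi\cdot s,\qquad g(s,y'')=v_\mu(s-d+y'')-\pi\cdot s,$$

$$\Theta(x'',y'')=\max_{s\in V}\{f(s,x'')-g(s,y'')\}.$$

Let $\varphi''$ be the restriction of $\varphi$ to $V^\perp\times V^\perp$. The maximum points of $\Phi$ are exactly the points $(s+x'',\,s-d+y'')$ such that $(x'',y'')$ maximizes $\Theta-\varphi''$ and $s$ attains $\Theta(x'',y'')$. For such $(x'',y'')$, (1.7) with $\xi=s-t$ gives

$$f(s,x'')-g(t,y'')\le\Theta(x'',y'')\qquad(s,t\in V,\ |s-t|\le r).\tag{1.8}$$

*Step 3: choice of a slice.* For each finite union $E$ of rational open balls of $V$, let

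$$f_E(x'')=\max_{\overline E}f(\cdot,x''),\qquad g_E(y'')=\min_{\overline E}g(\cdot,y'').$$

The functions $\Theta$, $f_E$ and $-g_E$ are semiconvex with constant $\mu$. By Alexandrov's theorem they all have second-order expansions outside one null set. After enlarging this set, we may also assume that the expansions of $\Theta$ and $f_E-g_E$ agree wherever their values agree. Indeed, this holds at density points of the coincidence set, and there are only countably many $E$.

Add to $\chi$ small linear functions of $(x'',y'')$, cut off outside a large ball. This preserves admissibility and does not change $f$, $g$ or $\Theta$. By Jensen's lemma ([12]; see the proof of [7, Lemma A.3]), the resulting maximum points of $\Theta-\varphi''$ fill a set of positive measure. So we may assume that $\Theta-\varphi''$ has a maximum point $(x'',y'')$ outside the null set. If $V^\perp=\{0\}$, there is nothing to choose. We fix this point and omit it from the notation.

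Let $\Gamma$ be the compact set of points $s$ at which $f(s)-g(s)=\Theta$. By (1.8),

$$f(s)\le f(t)\quad\text{and}\quad g(s)\ge g(t)\qquad\text{if }t\in\Gamma,\ |s-t|\le r.$$

Choose $s_0\in\Gamma$ and put $\Gamma_0=\{s\in\Gamma:f(s)=f(s_0)\}$. Choose $E\supset\Gamma_0$ with $\overline E$ within distance $r$ of $\Gamma_0$. On $\overline E$ we have $f\le f(s_0)$ and $g\ge g(s_0)$, and both are equalities exactly on $\Gamma_0$. In particular $f_E-g_E=\Theta$ at the chosen point. Hence at that point

$$D(f_E-g_E)=D\varphi'',\qquad D^2(f_E-g_E)\le D^2\varphi''.$$

*Step 4: the polynomials.* Define $X=D^2f_E+\theta_0I$ and $Y=D^2g_E-\theta_0I$ on $V^\perp$, and extend them by zero on $V$. They satisfy (1.3) with $2\theta_0I$ added on the right. Let $p,q,\hat x,\hat y$ correspond to the maximum point $(\bar x,\bar y)=(s_0+x'',\,s_0-d+y'')$. For $z'\in\overline E-s_0$ and small $z''$,

$$u^\mu(\bar x+z)\le f_E(x''+z'')+\pi\cdot(s_0+z')\le u^\mu(\bar x)+p\cdot z+\tfrac12Xz\cdot z.$$

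The last inequality is strict if $z''\neq0$. The reverse inequalities hold for $v_\mu$, with $q$ and $Y$. Equality holds for both functions exactly on $\Gamma_0-s_0$.

Finally, $u(\hat x+z)-u(\hat x)\le u^\mu(\bar x+z)-u^\mu(\bar x)$ whenever $\hat x+z\in\overline O$, and the reverse inequality holds for $v$. For $z\in\Gamma_0-s_0$ these are equalities, because $(\bar x+z,\bar y+z)$ is then a maximum point with the same $p$ and $q$. Thus (ii) and (iii) hold on $\Gamma_0-s_0$, with $\theta/2$ in place of $\theta$. Take for $D$ a small neighbourhood of this set. □

**Proof of Theorem 1.2.** Suppose that $\max_{\overline O}(u-v)>0$. For large $a$, the maximum points defining $\mathcal K_a$ lie in $O\times O$, satisfy $u(x)>v(y)$, and have $a|x-y|^2$ small [7, Lemma 3.1]. By (1.2) we can fix $a$ so that, on $\mathcal K_a$ and for all $\zeta\in Q$,

$$G(\zeta,Y,p,v(y),y)\le G(\zeta,X,p,u(x),x)+\gamma/2.$$

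Apply Lemma 1.4, and set

$$G_1(z,\zeta)=G(\zeta,X,DP_1(z),P_1(z),\hat x+z),\qquad G_2(z,\zeta)=G(\zeta,Y,DP_2(z),P_2(z),\hat y+z).$$

The function $G$ is uniformly continuous on compact sets. So if $m$ is large and $\theta$ is small, then

$$G_2(z,\zeta')<G_1(z,\zeta)+\gamma\tag{1.9}$$

for all $z\in\overline D$ and all $\zeta,\zeta'\in Q$ that agree in their first $m$ coordinates.

Let $Q'$ consist of the $\zeta\in Q$ with $\zeta_j=\iota_j\infty$ for all $j\le m$, $j\notin J$. Project the subsets $\{G_1\le-\gamma\}$ and $\{G_2\ge0\}$ of $\overline D\times Q'$ to $\overline D\times[-\infty,\infty]^J$. The images $K_1$ and $K_2$ are compact, and they are disjoint by (1.9). Choose a continuous, compactly supported function $\Xi:\mathbb R^N\times[-\infty,\infty]^J\to[-1,1]$ equal to $1$ on $K_1$ and to $-1$ on $K_2$.

Choose $\psi\in C_c(\mathbb R^N)$ equal to $\operatorname{dist}(\cdot,B)-\operatorname{dist}(\cdot,A)$ on $\overline D$. By (i) there is $\kappa>0$ such that $\psi>2\kappa$ on $A\cap\partial D$ and $\psi<-2\kappa$ on $B\cap\partial D$. Apply Proposition 1.3 to $h=\psi+\kappa\Xi$. The functions $w_\delta=\delta W_\delta$ solve

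$$w_\delta=h\big(z,(b_j\cdot Dw_\delta/\delta)_{j\in J}\big)\tag{1.10}$$

and converge uniformly to a function $w$. By (1.5), $|w-\psi|\le\kappa$. We shall prove that

$$\min_Aw\ge\kappa,\qquad\max_Bw\le-\kappa.\tag{1.11}$$

This is a contradiction, since $0\in A\cap B$.

We have $w(0)\le\kappa$ and $w>\kappa$ on $A\cap\partial D$, so the minimum points of $w$ over $A$ lie in $D$. For $\sigma>0$, let $(z_\sigma,s_\sigma)$ be any maximum point over $\overline D\times\mathbb R^N$ of

$$u(\hat x+z)-P_1(z)-\sigma w(s)-\tfrac12\sqrt\sigma\,|z-s|^2.\tag{1.12}$$

The maximum is at least $-\sigma\min_Aw$. Hence, as $\sigma\to0$, we have $z_\sigma-s_\sigma\to0$ and $u(\hat x+z_\sigma)-P_1(z_\sigma)\to0$, and every limit point of $z_\sigma$ minimizes $w$ over $A$. In particular $z_\sigma\in D$ for small $\sigma$.

Fix such a $\sigma$. In (1.12), replace $u$ by $u_n$ and $w$ by $w_{\varepsilon_n/\sigma}$. Along a subsequence, maximum points $(z_n,s_n)$ converge to a maximum point $(z_\sigma,s_\sigma)$ of (1.12), and $u_n(\hat x+z_n)\to u(\hat x+z_\sigma)$. The test function for $u_n$ has Hessian $X+\sqrt\sigma I$ and gradient

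$$p_n=DP_1(z_n)+\sigma e_n,\qquad e_n=(z_n-s_n)/\sqrt\sigma.$$

The vector $e_n$ is a subgradient of $w_{\varepsilon_n/\sigma}$ at $s_n$. By (ii), we have the exact identity

$$\frac{\ell_j(p_n)}{\varepsilon_n}=\frac{b_j\cdot e_n}{\varepsilon_n/\sigma}\qquad(j\in J).$$

Pass to a further subsequence along which $\ell(p_n)/\varepsilon_n\to\zeta^\sigma$. For small $\sigma$, (ii) gives $\zeta^\sigma\in Q'$. Definition 1.1 and (1.10) now yield

$$G\big(\zeta^\sigma,\,X+\sqrt\sigma I,\,DP_1(z_\sigma)+\sqrt\sigma(z_\sigma-s_\sigma),\,u(\hat x+z_\sigma),\,\hat x+z_\sigma\big)\le-\gamma,$$

$$w(s_\sigma)\ge h\big(s_\sigma,(\zeta_j^\sigma)_{j\in J}\big).$$

Let $\sigma\to0$ along a sequence for which $(z_\sigma,\zeta^\sigma)\to(z,\zeta)$. The first inequality shows that $(z,(\zeta_j)_{j\in J})\in K_1$. The second then gives $\min_Aw=w(z)\ge\psi(z)+\kappa\ge\kappa$.

For the other half of (1.11), argue in the same way with the minimum points of

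$$v_n(\hat y+z)-P_2(z)-\sigma w_{\varepsilon_n'/\sigma}(s)+\tfrac12\sqrt\sigma\,|z-s|^2.$$

Now $(s_n-z_n)/\sqrt\sigma$ is a supergradient of $w_{\varepsilon'_n/\sigma}$. In the limit we obtain a point of $K_2$ whose first component $z$ maximizes $w$ over $B$, and $w(z)\le\psi(z)-\kappa\le-\kappa$.

*The periodic case.* Take $O=\mathbb R^N$. Each $V$ is rational, so $\Lambda=V\cap\mathbb Z^N$ is a lattice of full rank in $V$. Three changes are needed.

First, add to the definition of admissibility the requirement that $\{\Phi\ge\max\Phi-c\}$ be compact, for some $c>0$, modulo simultaneous translation of $x$ and $y$ by $\Lambda$. This property persists under small perturbations. To obtain it at the start, and whenever an index is removed from $J$, subtract from $\chi$ a small compactly supported bump function of the new variables $(x'',y'')$ that peaks at a maximum point. This only removes maximum points, and it does not change $p$ or $q$ at the remaining ones.

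Second, $\pi=0$, so $f$ and $g$ are $\Lambda$-periodic in $s$. Use the $\Lambda$-translates of finite unions of balls as the sets $E$. Then $\Gamma_0$, $D$, $A$, $B$, $P_1$, $P_2$ and $h$ can be taken $\Lambda$-invariant, and compactness is understood modulo $\Lambda$.

Third, the vectors $\nu_i$ in Proposition 1.3 are rational. Choose $r$ so that $\nu_i\cdot\Lambda\subset\eta\mathbb Z$ for all $i$. Then $\widetilde W$ is $\Lambda$-periodic, and Step 3 of that proof involves finitely many sections modulo $\Lambda$. □

## 2. The convergence result

We use the notation of [2]. Let $\Omega$ be bounded, or assume the periodic case. Consider schemes

$$S(\rho,x,u^\rho(x),u^\rho)=0\quad\text{in }\overline\Omega,\tag{2.1}$$

where the last argument of $S$ is a bounded function on $\overline\Omega$. We assume *monotonicity*,

$$S(\rho,x,r,u)\le S(\rho,x,r,v)\quad\text{if }u\ge v,\tag{2.2}$$

and *stability*,

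$$\text{(2.1) has solutions }u^\rho\text{ that are bounded independently of }\rho.\tag{2.3}$$

*Consistency* is measured against the operators (1.1). We require that, for some $\varepsilon(\rho)\to0$,

$$\frac{S(\rho,y,\phi(y)+\xi,\phi)}{\rho}-F_{\varepsilon(\rho)}\big(D^2\phi(y),D\phi(y),\phi(y),y\big)\to0\quad\text{as }\rho\to0,\tag{2.4}$$

uniformly for $|\xi|\le\rho^2$, for $y$ in compact subsets of $\Omega$, and for $\phi$ in bounded subsets of $C_b^\infty(\mathbb R^N)$. In addition to the assumptions of Section 1, we suppose that

$$r\mapsto G(\zeta,M,p,r,x)-c_0r\quad\text{is nondecreasing for some }c_0>0.\tag{2.5}$$

Let $\bar u$ and $\underline u$ be the upper and lower relaxed limits of $u^\rho$ as $\rho\to0$.

**Theorem 2.1.** *Assume* (1.1), (1.2) *and* (2.2)–(2.5). *If* $\Omega$ *is bounded, assume also that* $\bar u=\underline u$ *on* $\partial\Omega$. *Then* $u^\rho$ *converges uniformly on* $\overline\Omega$ *to a continuous function. The limit depends only on* $G$, *on* $\ell$, *and on its boundary values.*

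**Remark 2.1.** The limit is a viscosity solution of the equation defined by the upper and lower relaxed limits of $F_\varepsilon$. That equation need not determine it. The dependence of $G$ on finite values of $\zeta$, which is lost as $\varepsilon\to0$, selects the solution.

**Remark 2.2.** The boundary hypothesis is checked with ordinary barriers, as in Example 2 below. In evolution problems the time derivative takes the place of (2.5).

**Proof.** We first show that, for any $\rho_n\to0$, the usc envelopes $u_n$ of $u^{\rho_n}$ form an approximate subsolution of level $0$, with $\varepsilon_n=\varepsilon(\rho_n)$. This part uses neither (2.5) nor the boundedness of $\Omega$.

Let $\phi_n$ and $x_n$ be as in Definition 1.1. Add constants so that $\phi_n(x_n)=u_n(x_n)$. Using a fixed cutoff, join $\phi_n$ to a large constant away from $\lim x_n$, so that $\phi_n\ge u^{\rho_n}$ everywhere. Choose $y_n$ with

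$$|y_n-x_n|\le\varepsilon_n^2,\qquad0\le\phi_n(y_n)-u^{\rho_n}(y_n)\le\rho_n^2.$$

By (2.2), $S(\rho_n,y_n,u^{\rho_n}(y_n),\phi_n)\le0$. Now apply (2.4). We may replace $y_n$ by $x_n$ in the result, because $D\phi_n(y_n)-D\phi_n(x_n)=o(\varepsilon_n)$. This proves the claim. In the same way, the lsc envelopes form an approximate supersolution of level $0$.

Suppose that $\bar u(x_0)>\underline u(x_0)+\theta$ for some $x_0$ and $\theta>0$. Choose sequences $\rho_n$ and $\rho_n'$ that realize the two relaxed limits at $x_0$. Let $u_n$ be the usc envelope of $u^{\rho_n}-\theta$, and let $v_n$ be the lsc envelope of $u^{\rho_n'}$. By (2.5), $u_n$ is an approximate subsolution of level $-c_0\theta$.

The relaxed limits satisfy $u(x_0)>v(x_0)$. If $\Omega$ is bounded, the boundary hypothesis makes $\{u\ge v\}$ a compact subset of $\Omega$, and we choose $O\Subset\Omega$ containing it. In both cases Theorem 1.2 gives a contradiction. Hence $\bar u=\underline u$, which implies uniform convergence to a continuous function. The last assertion follows by taking $u_n$ and $v_n$ from two different schemes. □

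## 3. Examples

The first example proves the theorem of the Introduction. The second has variable coefficients and a boundary. The third treats difference schemes that need not be fair, and then illustrates the role of the hypotheses.

**Example 1** (*Finite stochastic games*). We return to (0.1). Start the game at the origin in state $0$, with $\varepsilon=1$. Let $X_n$ be the position after $n$ steps, and let $\tau\ge1$ be the time of first return to state $0$. By (0.2), $\tau$ has exponential tails, uniformly over strategies, and $|X_\tau|\le C\tau$.

For a payoff $Z$ that depends on the play up to time $\tau$ and grows at most polynomially in $\tau$, let $R[Z]$ be the value of the game. It is the limit of the values of the finite truncations. The functional $R$ is monotone and positively homogeneous, and it commutes with constants. Moreover

$$|R[Z]-R[Z']|\le\sup E|Z-Z'|,$$

where the supremum is over all strategies.

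Normalize (0.3) by $\chi_0=0$, so that

$$\chi_i(p)=\operatorname{val}E[p\cdot\xi+\chi_{i'}(p)].\tag{3.1}$$

By (0.2), the equations with $i\ne0$ form a fixed point problem for a map some power of which is a contraction. So for $i\neq0$, $\chi_i(p)$ is the value of $p\cdot X_\tau$ when play starts in state $i$. The function $\chi$ is Lipschitz and semialgebraic, and it is piecewise linear under perfect information. The equation with $i=0$ says that $R[p\cdot X_\tau]=0$.

Define

$$\mathcal G(q,M,\lambda)=R\big[q\cdot X_\tau+\tfrac12MX_\tau\cdot X_\tau-\lambda\tau\big].$$

This function is Lipschitz and nondecreasing in $M$, and

$$\mathcal G(q,0,0)=0,\qquad\mathcal G(q,M,\lambda+s)\le\mathcal G(q,M,\lambda)-s\quad(s\ge0).\tag{3.2}$$

Define $\mathcal G_n$ in the same way, with $\tau$ replaced by $\min(\tau,n)$ in the last two terms. Then

$$|\mathcal G-\mathcal G_n|\le\theta_n(|M|+|\lambda|),\qquad\theta_n\to0,\tag{3.3}$$

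uniformly in $q$. The function $\mathcal G_n$ is obtained from $\chi(q)$ by $n$ steps of backward induction. It is therefore continuous and semialgebraic, and it is piecewise linear under perfect information. The use of semialgebraic structure in stochastic games goes back to Bewley and Kohlberg [3].

**Proof of the theorem of the Introduction.** Since $S(\varepsilon)$ is nonexpansive in the supremum norm, we may assume that $u_0$ is Lipschitz.

*Step 1: a scalar scheme.* Define $U^\varepsilon=u_0$ for $t\le0$, and

$$U^\varepsilon(x,t)=R\big[U^\varepsilon(x+\varepsilon X_\tau,\,t-\varepsilon^2\tau)\big]\quad\text{for }t>0.\tag{3.4}$$

This is the value when play continues until the first visit to state $0$ at or after step $\lceil t/\varepsilon^2\rceil$. Hence $|U^\varepsilon-u^\varepsilon|\le C\varepsilon$.

The scheme (3.4) is monotone and stable. By Taylor's formula and the exponential tails, it satisfies (2.4) in $\mathbb R^N\times(0,\infty)$ with $\rho=\varepsilon^2$ and

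$$F_\varepsilon[\phi]=-\mathcal G\big(D_x\phi/\varepsilon,\,D_x^2\phi,\,\phi_t\big).\tag{3.5}$$

The first part of the proof of Theorem 2.1 applies, since $\mathcal G$ is Lipschitz. So the envelopes of $U^{\varepsilon_n}$ satisfy Definition 1.1 for (3.5), at level $0$.

*Step 2: compactness.* Since $R[p\cdot X_\tau]=0$,

$$\big|R[\pm|y+\varepsilon X_\tau|^2]\mp|y|^2\big|\le C\varepsilon^2.$$

If $|u_0(x)-u_0(x_0)|\le\theta+K|x-x_0|^2$ for all $x$, induction on $\lceil t/\varepsilon^2\rceil$ with these paraboloids gives

$$|U^\varepsilon(x_0,t)-u_0(x_0)|\le\theta+CK(t+\varepsilon^2).\tag{3.6}$$

For each $\theta$, one $K$ serves for all $x_0$, and $K=\theta$ serves for large $|x_0|$. The scheme is also nonexpansive and commutes with translations. It follows that every sequence $\varepsilon_n\to0$ has a subsequence along which $U^{\varepsilon_n}$ converges uniformly on $\mathbb R^N\times[0,T]$. Each limit is continuous, equals $u_0$ at $t=0$, and vanishes at infinity.

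Suppose that two such limits $U$ and $v$ satisfy $U>v$ somewhere. For small $\gamma>0$, the function $u=U-\gamma T^2/(T-t)$ still exceeds $v$ somewhere, and $\{u\ge v\}$ is compact in $\mathbb R^N\times(0,T)$. By (3.2), near this set $u$ is the limit of an approximate subsolution $(u_n,\varepsilon_n)$ of level $-\gamma$. The function $v$ is the limit of an approximate supersolution $(v_n,\varepsilon_n')$ of level $0$. It remains to derive a contradiction.

*Step 3: perfect information.* A continuous piecewise linear function is a finite max–min of its linear pieces [16]. List as $\ell_j$ the countably many linear forms in $q$ that occur in the pieces of the functions $\mathcal G_n$. Replacing $\ell_j(q)$ by $\zeta_j$ extends each $\mathcal G_n$ to a continuous function of $(\zeta,M,\lambda)$, $\zeta\in Q$, with values in $[-\infty,\infty]$.

By density these extensions are bounded by $C(|M|+|\lambda|)$. By (3.3) they converge locally uniformly. So (3.5) has the form (1.1). It satisfies (1.2) because $\mathcal G$ is monotone in $M$ and (1.3) implies $X\le Y$. Theorem 1.2 gives the contradiction.

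*Step 4: simultaneous moves, $N=2$.* The operator need no longer have the form (1.1), but Lemma 1.4 is still available. We use two consequences of semialgebraic geometry [4] for a bounded continuous semialgebraic function $g$ on $\mathbb R^2$.

(a) There are finitely many lines through $0$ such that, in each open sector between them, all the cluster values of $g$ at infinity along interior directions lie in one interval of length less than $\gamma/3$. Indeed, the part of the closure of the graph lying over the circle at infinity has dimension at most one and has connected fibres. Outside finitely many directions it is therefore the graph of a continuous, bounded, piecewise monotone function.

(b) If $\{g<\gamma/3\}$ contains a sequence tending to infinity in the direction $e_2$, then $g(\Gamma(s),s)<\gamma/3$ for all large $s$, where $\Gamma$ is semialgebraic and $\Gamma(s)=o(s)$. This is the curve selection lemma. The Puiseux expansion of $\Gamma$ shows that $\varepsilon\Gamma(\cdot/\varepsilon)\to0$ in $C^\infty_{\rm loc}(0,\infty)$ as $\varepsilon\to0$.

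Fix an open set $O\Subset\mathbb R^2\times(0,T)$ containing $\{u\ge v\}$, and fix $a$ large. The spatial Hessians $M$ and time derivatives $\lambda$ occurring in $\mathcal K_a$ are bounded. By (3.3) and the Lipschitz bound, there is a finite family of bounded continuous semialgebraic functions such that each of the corresponding functions $\mathcal G(\cdot,M,\lambda)$ is uniformly within $\gamma/10$ of a member of the family. Let $\ell_1,\dots,\ell_m$ be linear forms in the spatial gradient that define all the lines given by (a) for this family.

Apply Lemma 1.4 with $\theta$ small. We may shrink $D$ in the directions orthogonal to $V$. By (iii) and the monotonicity of $\mathcal G$, one member $g$ of the family has the following property. At contact points as in Definition 1.1, for test functions $\phi_n$ close in $C^2$ to $P_1$ and to $P_2$ respectively, and for large $n$,

$$g(D_x\phi_n/\varepsilon_n)>2\gamma/3\ \ \text{for }u_n,\qquad g(D_x\phi_n/\varepsilon_n')<\gamma/3\ \ \text{for }v_n.\tag{3.7}$$

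If $\phi_n\to\phi$, such contact points exist along a subsequence whenever the relevant extremum of $u(\hat x+\cdot)-\phi$ or $v(\hat y+\cdot)-\phi$ over $\overline D$ is attained only in $D$.

If $\dim V=0$, test with $P_1$ and $P_2$. Their spatial gradients lie in the same open sector, so (3.7) contradicts (a).

If $\dim V=2$, the spatial Hessians of $P_1$ and $P_2$ vanish. Test with $P_1+\sigma|z|^2$ and $P_2-\sigma|z|^2$, and let $\sigma\to0$. By (3.2) and the Lipschitz bound, $\partial_tP_1(0)\le-\gamma/C$ and $\partial_tP_2(0)\ge0$. This contradicts (iii) for small $\theta$.

If $\dim V=1$, choose coordinates so that $V=\mathbb Re_1$. Then $P_1$ and $P_2$ are independent of $z_1$. We may assume that the list of lines contains at least two, so that by (ii) the derivatives $\partial_2P_1$ and $\partial_2P_2$ have the same strict sign, say positive. Replace $D$ by a thin cylinder around a segment $[a_-,a_+]\subset V$, where $a_-<0<a_+$ and neither endpoint lies in $A\cap B$. Up to symmetry there are two cases.

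Suppose that $a_-\notin A$ and $a_+\notin B$. Test with $P_1+\sigma z_1$ and $P_2+\sigma z_1$. As $\sigma\downarrow0$, the contact points approach the leftmost point of $A$ and the rightmost point of $B$ respectively. Both lie in $D$. For small $\sigma>0$ the two spatial gradients lie in the same open sector, and (3.7) again contradicts (a).

Suppose that $a_\pm\notin A$. Test $v_n$ with $P_2-\sigma z_1^2$. The contact points tend to $0$, so (3.7) verifies the hypothesis of (b). By the method of characteristics, the problem

$$\partial_1\phi_n=\varepsilon_n\Gamma(\partial_2\phi_n/\varepsilon_n),\qquad\phi_n=P_1\ \text{ on }\{z_1=0\},$$

has a smooth solution on $\overline D$ for large $n$, and $\phi_n\to P_1$ in $C^\infty$. It satisfies $g(D_x\phi_n/\varepsilon_n)<\gamma/3$ everywhere. Since $A\subset D$, we may use it to test $u_n$. This contradicts (3.7).

For $N=1$, take $\ell_1(q)=q$. Only the cases $V=\{0\}$ and $V=\mathbb R$ occur, and they are treated as the first two cases above. □

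**Example 2** (*Stochastic differential games with large drifts*). Let $\Omega$ be bounded and satisfy the exterior sphere condition, and let $\varphi\in C_b(\mathbb R^N)$. Let $\eta$ be a vector with independent symmetric $\pm1$ entries. Consider the scheme

$$u^\rho(x)=\inf_\alpha\sup_\beta\Big\{\rho f_{\alpha\beta}(x)+e^{-\rho}E\,u^\rho\big(x+\rho^{1/2}(b_{\alpha\beta}+\sigma_{\alpha\beta}(x)\eta)\big)\Big\}\quad\text{in }\Omega,\tag{3.8}$$

with $u^\rho=\varphi$ outside $\Omega$. The drifts have size $\rho^{-1/2}$. We assume that $f_{\alpha\beta}$ and $\sigma_{\alpha\beta}$ are bounded and Lipschitz, and that $\sigma_{\alpha\beta}\sigma_{\alpha\beta}^T\ge cI$ with $c>0$, all uniformly in $(\alpha,\beta)$.

**Theorem 3.1.** *Suppose also that the vectors* $b_{\alpha\beta}$ *take finitely many values, and that* $\inf_\alpha\sup_\beta b_{\alpha\beta}\cdot p=0$ *for all* $p$. *Then* $u^\rho$ *converges uniformly on* $\overline\Omega$ *to a continuous function equal to* $\varphi$ *on* $\partial\Omega$.

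**Proof.** The right-hand side of (3.8) is a monotone contraction, and its fixed points are uniformly bounded for $\rho\le1$. Put $a_{\alpha\beta}=b_{\alpha\beta}\otimes b_{\alpha\beta}+\sigma_{\alpha\beta}\sigma_{\alpha\beta}^T$. Taylor's formula gives (2.4) with $\varepsilon=\rho^{1/2}$ and

$$G=r-\inf_\alpha\sup_\beta\Big\{\zeta_{\alpha\beta}+\tfrac12\operatorname{tr}(a_{\alpha\beta}(x)M)+f_{\alpha\beta}(x)\Big\}.$$

Here $\zeta_{\alpha\beta}$ is the coordinate that corresponds to the form $b_{\alpha\beta}\cdot p$. Since $\inf\sup\zeta_{\alpha\beta}=0$ on $Q$, the function $G$ is finite and continuous. It satisfies (2.5), and it satisfies (1.2) by [7, Example 3.6]. Also,

$$F_\varepsilon(M,p,r,x)\ge r-\sup_{\alpha,\beta}\big\{\tfrac12\operatorname{tr}(a_{\alpha\beta}(x)M)+f_{\alpha\beta}(x)\big\}.$$

Let $B_{r_0}(y_0)$ be an exterior ball touching $\overline\Omega$ only at $x_0$, and let

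$$w=\varphi(x_0)+\theta+K(r_0^{-k}-|x-y_0|^{-k}).$$

Given $\theta>0$, take $k$ and then $K$ large. Then $F_\varepsilon[w]\ge1$ on $\overline\Omega$ for all $\varepsilon$, and $w\ge\varphi$ near $\partial\Omega$. So $u^\rho\le w$ on $\overline\Omega$ for small $\rho$, and $\bar u(x_0)\le\varphi(x_0)$. The lower bound is symmetric, and Theorem 2.1 applies. □

**Example 3** (*Numerical approximations*). Let

$$S(\varepsilon)u(x)=\min_\alpha\max_\beta\sum_yw_{\alpha\beta}(y)\,u(x+\varepsilon y),$$

where $\alpha$, $\beta$ and $y\in\mathbb Z^N$ range over finite sets, and each $w_{\alpha\beta}$ is a probability vector with rational entries. We assume neither consistency nor fairness.

**Theorem 3.2.** *For every continuous* $\mathbb Z^N$*-periodic function* $f$, *the periodic solutions of*

$$u^\varepsilon+\varepsilon^{-2}\big(u^\varepsilon-S(\varepsilon)u^\varepsilon\big)=f$$

*converge uniformly as* $\varepsilon\to0$.

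**Proof.** The solution is the fixed point of a contraction, and $\|u^\varepsilon\|_\infty\le\|f\|_\infty$. Let $\mathcal T$ denote truncation at the levels $\pm2\|f\|_\infty$. With $\rho=\varepsilon^2$, the function $u^\varepsilon$ also solves the monotone scheme

$$S(\rho,x,r,u)=\rho\Big[r-f(x)-\mathcal T\big(\rho^{-1}(S(\varepsilon)u(x)-r)\big)\Big].$$

This scheme satisfies (2.4) with the rational forms $\ell_{\alpha\beta}(p)=\sum_yw_{\alpha\beta}(y)\,y\cdot p$ and

$$G=r-f(x)-\mathcal T\Big(\min_\alpha\max_\beta\Big\{\zeta_{\alpha\beta}+\tfrac12\sum_yw_{\alpha\beta}(y)\,My\cdot y\Big\}\Big).$$

The periodic case of Theorem 2.1 applies. □

Next we justify the statements made about (0.4). That scheme and the linear scheme $u\mapsto u+\frac18\Delta_2u$ are both consistent, in the sense of [2], with the discontinuous equation

$$u_t=\tfrac18u_{x_2x_2}+\tfrac18(u_{x_2x_2})_+\mathbf 1_{\{u_{x_1}=0\}}.\tag{3.9}$$

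**Proposition 3.3.** *There is* $t_0>0$ *such that, for every* $L\ge1$, *there are data* $u_0^\pm\in C_0(\mathbb R^2)$ *with the following properties. They agree on* $\{|x_1|\le L\}$, *they are bounded and Lipschitz uniformly in* $L$, *and the corresponding limits for* (0.4) *satisfy*

$$u^+(0,t)\ge\tfrac25t,\qquad u^-(0,t)\le\tfrac3{10}t\qquad(0\le t\le t_0).$$

*Moreover,* (3.9) *has two different bounded continuous viscosity solutions with initial value* $u_0^+$.

**Proof.** On the rectangle $\Pi=[-L-1,L+1]\times[-1,1]$, let $u_0^\pm=x_2^2\pm(|x_1|-L)_+$. Extend both functions by the same formula, multiplied by a common cutoff. For fixed $\sigma>0$ and small $\varepsilon$, the functions

$$\underline w=\tfrac45x_2^2+\tfrac25t,\qquad\overline w=\tfrac65x_2^2+\tfrac3{10}t+\sigma(x_1+L+1)$$

solve the scheme (0.4) exactly, with time step $\varepsilon^2$.

At $t=0$ we have $\underline w\le u_0^+$ and $u_0^-\le\overline w$ in $\Pi$, with a gap of at least $1/5$ on $\partial\Pi$. By (3.6), these inequalities persist near $\partial\Pi$ up to a time $t_0$ independent of $L$ and $\sigma$. Monotonicity extends them to all of $\Pi$. Let $\varepsilon\to0$, and then $\sigma\to0$.

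For the linear scheme with datum $u_0^+$, use the barrier $\frac65x_2^2+\frac3{10}t$ on the line $x_1=0$. It shows that the limit is at most $3t/10$ at the origin for small $t$. This limit and $u^+$ are therefore different, and both solve (3.9) by the argument of [2]. □

Finally, monotonicity and fairness alone do not imply convergence. For $N=1$, put

$$m=u(x+\varepsilon)+u(x-\varepsilon)-2u(x),\qquad d=u(x+\varepsilon)-u(x-\varepsilon),$$

and let

$$S(\varepsilon)u=u+m\,a(|d/m|),\qquad a(r)=\tfrac14+\tfrac1{100}\sin\log\log(e+r),$$

with $S(\varepsilon)u=u$ when $m=0$. This scheme fixes linear functions, and it is monotone because $|a'|$ and $|ra'|$ are at most $1/100$.

Take $u_0=x+x^2$ on $[-1,1]$. On $[-\frac14,\frac14]$ the scheme moves the parabolas $x+(1\pm\frac1{100})x^2$ with speeds $2(1\pm\frac1{100})a(1/\varepsilon)+o(1)$. Use them as barriers, as in the last proof. For small $t>0$ this gives

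$$\liminf_{\varepsilon\to0}u^\varepsilon(0,t)<0.49\,t,\qquad\limsup_{\varepsilon\to0}u^\varepsilon(0,t)>0.51\,t.$$

Some finiteness assumption on the scheme is therefore needed.
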